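\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\KL}{\mathrm{KL}}

\title{Learning cooling schedules with optimal sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulated annealing is a standard heuristic for hard optimization problems, and its success depends on a cooling schedule suited to the application. We study how many instances from an application are needed to learn a near-optimal schedule of length $m$. Blum, Dan and Seddighin placed this number between $\tilde\Omega(m^{1/3})$ and $\tilde O(m^{1/2})$. We close the gap. For integer energies between $1$ and $B$, where $2\le B\le e^m$, the sample complexity is
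$\Theta\big((m^{1/3}\ln^{2/3}B+\ln\frac1\delta)/\epsilon^2\big)$,
with no hidden logarithmic factors, and empirical risk minimization attains it. The proof resembles an argument used by Balcan and Sharma to tune Bayesian decision trees: fix the coins of the algorithm and count the pieces of the resulting piecewise constant function. The usual coins of annealing give too many pieces, so we replace them by coins for which about $\exp(m^{1/3})$ pieces serve all instances at once. We also obtain tight bounds for schedules with reheating and for adversarial online learning, and show that $\exp(\tilde\Theta(m^{1/3}))$ simulations are necessary and sufficient.
\end{abstract}

\section{Introduction}

Simulated annealing \cite{KGV83} is widely used in scheduling, routing and circuit layout. It walks on a graph of candidate solutions, and accepts a move that worsens the objective by $\Delta$ with probability $e^{-\Delta/t}$, where $t$ is the current temperature. The user supplies the temperatures $t_1\ge\dots\ge t_m$, known as the {\it cooling schedule}. Different applications call for different schedules, so it is natural to learn the schedule from past instances. How many instances does this take?

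Blum, Dan and Seddighin \cite{BDS21} formalized the question. Instances come from an unknown distribution, and the learner must nearly maximize the probability that annealing ends at an acceptable solution. Nothing is assumed about the search graphs, which may be exponentially large. They proved that $\tilde O(\sqrt m)$ instances suffice, although a schedule has $m$ parameters, and that $\tilde\Omega(m^{1/3})$ instances are necessary. To our knowledge, the correct exponent has remained open.

In this work we show that the exponent is $1/3$. Our proof resembles the analysis of tree learning algorithms by Balcan and Sharma \cite{BS24}. To tune the prior of a Metropolis--Hastings search over decision trees, they fix the coins that interact with the hyperparameters. The performance on an instance then becomes a piecewise constant function of the hyperparameters, called the {\it dual function}. They count its pieces and apply a bound for finite classes.

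Applied directly to annealing, this approach gives $O(m\log m)$. However, a randomized algorithm can be written as a function of coins in many ways. Its expected performance is the same for all of them, while the number of pieces is not. We generate all $m$ acceptance thresholds together, from a random list shared by every schedule and every instance. Each schedule is then likely to use one of the first $\exp(\tilde O(m^{1/3}))$ entries of the list, and counting these pieces gives the optimal bound. The list is a tool for analysis and training. The learner still outputs an ordinary cooling schedule.

\subsection{Our contributions}

We allow schedules made of $k$ non-increasing stretches, so that $k-1$ reheats are permitted. The problem of \cite{BDS21} is the case $k=1$. For energies in $\{1,\dots,B\}$, our bounds are expressed using
\[
\Gamma:=m^{1/3}(k\ln B)^{2/3}.
\]

\begin{itemize}
\item We show that Empirical Risk Minimization (ERM) learns an $\epsilon$-optimal schedule with probability $1-\delta$ from $O((\Gamma+\ln\frac1\delta)/\epsilon^2)$ instances (Theorem \ref{thm:upper}). This lowers the exponent of $m$ from $1/2$ to $1/3$.
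\item We prove a lower bound that matches up to an absolute constant, in all five parameters, whenever $k\ln B\le m$ (Theorem \ref{thm:lower}). It holds on directed graphs with $O(m^2)$ nodes, and also on undirected trees. When $k\ln B>m$, our bounds are within a factor $O(\log 2m)$ of each other.
\item We implement ERM using $e^{O(\Gamma)}$ simulated runs for constant $\epsilon,\delta$ (Theorem \ref{thm:sim}), and show that $\exp(\Omega(m^{1/3}))$ runs are necessary (Theorem \ref{thm:simlower}). Trying every candidate schedule of \cite{BDS21} takes $\exp(\tilde O(\sqrt m))$ runs.
\item We obtain regret $O(\sqrt{\Gamma T})$ on any sequence of $T$ instances, which is optimal when $k\ln B\le m$ and $T\ge\Gamma$ (Theorem \ref{thm:online}).
\item We extend the upper bounds to schedules for noise, exploration and mutation rates in other randomized algorithms (Section \ref{sec:other}).
\end{itemize}

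\subsection{Related work}

{\it Learning cooling schedules.} The closest work is \cite{BDS21}. Its upper bound rounds temperatures to a grid of $\tilde O(\sqrt m)$ values and takes a union bound over the rounded schedules. It also shows that a grid of about this size is needed. Our sample complexity analysis does not require the score of a schedule to be close to that of any rounded schedule. The lower bound of \cite{BDS21} uses search graphs that test the temperature by a biased random walk. Ours uses the same idea, removes the logarithmic losses, and gives the dependence on $B,k,\epsilon$ and $\delta$. That paper also gives polynomial-time algorithms under a structural assumption, which we do not make.

{\it Data-driven algorithm design} treats parameter tuning as learning over problem instances \cite{GR16,Bal20}. From \cite{BS24} we take the fixed-coins argument described above, and the method of counting executions by induction on the steps. Coins are also fixed in work on seeding for clustering \cite{BDW18} and on bandit algorithms \cite{SS25}. Online guarantees in this area often rest on a smoothness condition such as dispersion \cite{BDV18}. We need no such condition.

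{\it Threshold accepting} \cite{DS90} is a variant of annealing with deterministic acceptance thresholds. The observation that annealing is a mixture of such algorithms goes back to \cite{AK91}.

{\it Channel simulation and PAC-Bayes.} Our coins are the Poisson functional representation of Li and El Gamal \cite{LE18}; see also \cite{HJMR10,LA21}. The inequality that results from counting their pieces is of PAC-Bayes type and could also be derived from \cite{McA99}. Connections between such inequalities and description length appear in \cite{BL03}. PAC-Bayes bounds have been used to learn distributions over the hyperparameters of optimizers \cite{SO23}. Here the hyperparameters are deterministic, and the randomness already in the algorithm serves as the posterior.

{\it Monotone estimation.} Cube-root rates are classical for monotone functions, and the passage from metric entropy to a mixture that is close to a whole class is due to Yang and Barron \cite{YB99}. For monotone Bernoulli sequences, \cite{KKM16} gives $\tilde O(m^{1/3})$ regret in log loss. Our mixture combines the adaptive dyadic partitions of Birman and Solomjak \cite{BS67} with Hellinger brackets \cite{WS95}.

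\section{Preliminaries and definitions}

We write $[n]=\{1,\dots,n\}$. An {\it instance} $I$ consists of a finite directed graph, a start node, an energy $\phi(x)\in[B]$ for each node $x$, and a set of {\it acceptable} nodes. Here $B\ge2$. Every node has at least one out-neighbor, and self-loops are allowed. A {\it schedule} is a vector $\bt\in(0,\infty)^m$, and $\score(I,\bt)$ is the probability that Algorithm \ref{alg:sa} returns an acceptable node. This is the model of \cite{BDS21}, except that they prefer high energies, which amounts to replacing $\phi$ by $B+1-\phi$.

\begin{algorithm}[t]
\caption{Simulated annealing on instance $I$ with schedule $\bt$}\label{alg:sa}
\begin{algorithmic}[1]
\STATE Let $x$ be the start node.
\FOR{$i=1,\dots,m$}
\STATE Propose a uniformly random out-neighbor $y$ of $x$.
\STATE With probability $\min\{1,e^{-(\phi(y)-\phi(x))/t_i}\}$, set $x\gets y$.
\ENDFOR
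\STATE \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

Let $\cS_k$ be the set of schedules that can be cut into at most $k$ consecutive non-increasing stretches. For a distribution $\cD$ over instances and a sample $S\sim\cD^N$, let $\score(\cD,\bt)$ and $\score(S,\bt)$ be the expected and the average score. A learner sees $S$ and outputs $\hat\bt\in\cS_k$. Its {\it gap} is
\[
\sup_{\bt\in\cS_k}\score(\cD,\bt)-\score(\cD,\hat\bt),
\]
and $\hat\bt$ is {\it $\epsilon$-optimal} if the gap is at most $\epsilon$. The {\it sample complexity} is the least $N$ for which some learner is $\epsilon$-optimal with probability at least $1-\delta$ for every $\cD$. Since suprema over $\cS_k$ need not be attained, ERM will mean any learner that maximizes $\score(S,\cdot)$ to within $\epsilon/2$. Its output is $\epsilon$-optimal whenever
\begin{equation}\label{eq:uc}
\sup_{\bt\in\cS_k}|\score(S,\bt)-\score(\cD,\bt)|\le\epsilon/4 .
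\end{equation}
The symbols $O,\Omega,\Theta$ hide only absolute constants. A tilde also hides powers of $\log m$ and $\log B$.

\subsection{Background from learning theory and information theory}

For distributions $P,Q$ on a finite set, with $Q$ of full support, define the second moment
\[
\rho(P\|Q):=\sum_\theta \frac{P(\theta)^2}{Q(\theta)}\ge1 .
\]
It is multiplicative over product distributions. It does not increase when we pass to marginals, by Cauchy--Schwarz, and $\KL(P\|Q)\le\ln\rho(P\|Q)$ by Jensen's inequality.

We use two standard facts about testing \cite{Tsy09}. The total variation distance between $P$ and $Q$ is at most $\sqrt{\KL(P\|Q)/2}$ (Pinsker). The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\KL(P\|Q)}$ (Bretagnolle--Huber). We also need the following two results.

\begin{theorem}[see \cite{DL01}]\label{thm:vc}
For a countable class of $\{0,1\}$-valued functions of VC dimension $d$, the expected supremum of the absolute difference between the mean and the average over $N$ i.i.d.\ points is $O(\sqrt{d/N})$.
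\end{theorem}

\begin{theorem}[see \cite{Sha12}]\label{thm:ftrl}
Let $\mathcal C$ be a compact convex subset of a probability simplex, and let $\psi:\mathcal C\to[0,H]$ be continuous and $1$-strongly convex in the $\ell_1$ norm. Follow-the-Regularized-Leader over $\mathcal C$, with a suitable multiple of $\psi$ as regularizer, has regret at most $2\sqrt{HT}$ on any $T$ linear gain functions with coefficients in $[0,1]$.
\end{theorem}

\section{Learning to cool}

In this section we prove our upper bounds. We first count pieces with the usual coins, and then construct better coins.

\subsection{Fixing the usual coins}

Step $i$ of Algorithm \ref{alg:sa} can be implemented with one coin that selects the neighbor and an independent coin $\zeta_i\sim\mathrm{Exp}(1)$. The move is accepted if and only if $\phi(y)-\phi(x)\le t_i\zeta_i$. With these coins, an induction in the style of \cite{BS24} gives a bound that is independent of $B$ and $k$.

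\begin{proposition}\label{prop:usual}
For all $k$, and even for real-valued energies, ERM is $\epsilon$-optimal with probability at least $1-\delta$ given $O((m\ln 2m+\ln\frac1\delta)/\epsilon^2)$ instances.
\end{proposition}

\begin{proof}
Each schedule defines a success indicator on pairs (instance, coins). Fix $d$ such pairs, and consider the tuple of their $d$ trajectories as $\bt$ varies. The tuple after $i-1$ steps determines the $d$ proposals at step $i$. Each of the $d$ decisions then compares $t_i$ with a fixed number, so the tuple has at most $d+1$ extensions. Hence there are at most $(d+1)^m$ tuples in all. Shattering requires $2^d\le(d+1)^m$, so the VC dimension is $O(m\ln2m)$.

Scores are continuous in $\bt$, so it suffices to bound the deviation over all rational schedules. Attach independent coins to the sampled instances and apply Theorem \ref{thm:vc}. By Jensen's inequality, averaging out the coins does not increase the expected supremum. McDiarmid's inequality then gives \eqref{eq:uc}.
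\end{proof}

\begin{remark}
With these coins the VC dimension is at least $m$, even for $B=2$ and $k=1$. Let instance $j$ be a directed path with $m$ edges, whose energy changes only on edge $j$, where it rises by one. Only the last node is acceptable. With $\zeta_j=1/(m+1-j)$, the run succeeds exactly when $t_j\ge m+1-j$. The decreasing schedules $t_j=m+1-j\pm\frac13$ shatter these $m$ pairs.
\end{remark}

\subsection{One reference distribution for all schedules}

Energy differences are integers and are at most $B-1$. So the decision at step $i$ depends on $t_i$ and $\zeta_i$ only through the {\it threshold} $\theta_i=\min\{\lfloor t_i\zeta_i\rfloor,B-1\}$. Its law $p_{t_i}$ is given by
\begin{equation}\label{eq:law}
\Pr[\theta_i\ge a]=e^{-a/t_i},\qquad a=0,\dots,B-1 .
\end{equation}
Let $u(I,\theta)\in[0,1]$ be the success probability of the walk that accepts at step $i$ if and only if $\phi(y)-\phi(x)\le\theta_i$. With $P_\bt:=p_{t_1}\times\dots\times p_{t_m}$, we have
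\begin{equation}\label{eq:mix}
\score(I,\bt)=\E_{\theta\sim P_\bt}\,u(I,\theta).
\end{equation}
Here $P_\bt$ does not depend on the instance, and $u$ does not depend on the schedule. We will find a single distribution $Q$ that is close to every $P_\bt$. The only property of \eqref{eq:law} that this requires is the following.

\begin{definition}
A smooth family is a family $(p_t)$ of fully supported distributions on a finite set, indexed by an open interval and continuously differentiable in $t$. Let $r(t)$ be the vector with entries $r_a(t)=\sqrt{p_t(a)}$. The length of the family is $L=\int\|r'(t)\|_2\,dt$. We write $s(t)\in[0,L]$ for the same integral taken up to $t$.
\end{definition}

\begin{lemma}\label{lem:length}
The family \eqref{eq:law}, indexed by $t\in(0,\infty)$, has length at most $5\ln B$.
\end{lemma}

\noindent The calculation is in Appendix \ref{app}. Next we show that one distribution is close to all members of a short arc of the family.

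\begin{lemma}\label{lem:arc}
Let $W$ be a nonempty interval of parameters of a smooth family with $\int_W\|r'\|_2\le\lambda$. There is a fully supported distribution $q$ such that $\rho(p_t\|q)\le e^{4\lambda^2}$ for all $t\in W$.
\end{lemma}

\begin{proof}
Let $U_a=\sup_{t\in W}r_a(t)$, $X=\sum_aU_a^2$ and $q(a)=U_a^2/X$. Fix $t\in W$ and write $r=r(t)$. Since $0\le U_a-r_a\le\int_W|r_a'|$, Minkowski's inequality gives $\|U-r\|_2\le\lambda$. Put $Y=\sum_ar_a^4/U_a^2$, so that $\rho(p_t\|q)=XY$. Using $\sum_ar_a^2=1$,
\[
X+Y-2=\sum_a\frac{(U_a^2-r_a^2)^2}{U_a^2}=\sum_a(U_a-r_a)^2\Big(1+\frac{r_a}{U_a}\Big)^2\le4\lambda^2 .
\]
Therefore $XY\le(\frac{X+Y}2)^2\le(1+2\lambda^2)^2\le e^{4\lambda^2}$.
\end{proof}

\noindent It follows that $\ell$ consecutive steps contribute only a constant factor to $\rho$ if $s(t_i)$ moves by $O(1/\sqrt\ell)$ during them. We cut the time axis into such intervals by growing a binary tree from the top down, and then mix over trees.

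\begin{theorem}\label{thm:radius}
Consider a smooth family of finite length $L$, and let $V=2k\max\{L,1\}$. There is a fully supported distribution $Q$ and a number $H=O(m^{1/3}V^{2/3})$ such that $\rho(P_\bt\|Q)\le e^H$ for all $\bt\in\cS_k$. In particular, $H=O(\Gamma)$ for simulated annealing.
\end{theorem}

\begin{proof}
We may assume that $m$ is a power of two. Otherwise, pad each schedule by repeating its last entry, which at most doubles $m$, and take marginals at the end.

{\it The tree of a schedule.} Fix $\bt\in\cS_k$ and let $s_i=s(t_i)$. Each of the stretches, and each jump between stretches, contributes at most $L$ to $\sum_i|s_{i+1}-s_i|$. So this sum is at most $V$. For a dyadic interval $J\subseteq[m]$, define a splitting criterion and an integer label by
\[
G(J)=\sqrt{|J|}\sum_{i:\ i,i+1\in J}|s_{i+1}-s_i|,\qquad z(J)=\big\lfloor s_{\min J}\sqrt{|J|}\big\rfloor .
\]
Starting from $[m]$, split an interval into its two halves whenever $G(J)>1$. Singletons have $G=0$, so the process stops. Call the resulting labeled tree $F_\bt$, and let $n$ be its number of internal nodes.

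{\it A distribution for each tree.} For a dyadic interval $J$ and an integer $z$, let $q_{J,z}$ be the distribution given by Lemma \ref{lem:arc} for
\[
W_{J,z}=\{t:\ z-1\le s(t)\sqrt{|J|}\le z+2\},\qquad\lambda=3/\sqrt{|J|}.
\]
If $W_{J,z}$ is empty, let $q_{J,z}$ be uniform. For any labeled dyadic tree $F$, let $Q_F$ be the product distribution whose $i$-th factor is $q_{J,z}$, where $J$ is the leaf containing $i$ and $z$ is its label. A leaf $J$ of $F_\bt$ has $G(J)\le1$, so $t_i\in W_{J,z(J)}$ for all $i\in J$. Each of the $n+1$ leaves therefore contributes a factor of at most $(e^{36/|J|})^{|J|}$, and
\begin{equation}\label{eq:leaves}
\rho(P_\bt\|Q_{F_\bt})\le e^{36(n+1)} .
\end{equation}

{\it A prior on trees.} Let $w$ be the distribution on the integers with $w(z)\propto(1+|z|)^{-2}$. The normalizing sum is less than $3$, so $w(z)\ge\frac13(1+|z|)^{-2}$. Generate a labeled tree as follows. Draw the root label from $w$. Split each non-singleton node with probability $1/2$. Label each child of a node labeled $z$ by $\lfloor z/\sqrt2\rfloor$ plus an independent offset drawn from $w$. Let $\nu$ be the law of this tree and set $Q=\sum_F\nu(F)Q_F$. This distribution does not depend on $\bt$.

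The root label of $F_\bt$ lies in $[0,V\sqrt m]$. If $J'$ is a child of $J$ in $F_\bt$, then
\[
\big|s_{\min J'}\sqrt{|J'|}-z(J)/\sqrt2\big|\le(1+G(J))/\sqrt2 .
\]
The offset $o$ of $J'$ thus satisfies $1+|o|\le G(J)+3\le2(1+G(J))$, as $G(J)>1$. Define $\Sigma=\sum_J\ln(1+G(J))$, where the sum is over the internal nodes of $F_\bt$. Accounting for the split decisions, the root label and the $2n$ offsets,
\[
\ln\frac1{\nu(F_\bt)}\le(2n+1)\ln2+\big[\ln3+2\ln(1+V\sqrt m)\big]+\big[2n\ln12+4\Sigma\big].
\]
We have $n\le\Sigma/\ln2$ and $Q\ge\nu(F_\bt)Q_{F_\bt}$. Together with \eqref{eq:leaves}, this gives
\begin{equation}\label{eq:cost}
\ln\rho(P_\bt\|Q)=O\big(1+\ln(1+V\sqrt m)+\Sigma\big).
\end{equation}

{\it Summing over levels.} Let $A=m^{1/3}V^{2/3}\ge1$ and $\ell_*=(m/V)^{2/3}$. The $m/\ell$ dyadic intervals of length $\ell$ are disjoint, so their values $G(J)$ sum to at most $V\sqrt\ell$. We bound their contribution to $\Sigma$ in two ways, first using $\ln(1+x)\le x$, and then using $\ln(1+x)\le3x^{1/3}$ and H\"older's inequality:
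\[
\sum_{|J|=\ell}\ln(1+G(J))\le\min\Big\{V\sqrt\ell,\ 3\Big(\frac m\ell\Big)^{2/3}(V\sqrt\ell)^{1/3}\Big\}
=A\min\Big\{\sqrt{\ell/\ell_*},\ 3\sqrt{\ell_*/\ell}\Big\}.
\]
Use the first bound for $\ell\le\ell_*$ and the second for $\ell>\ell_*$. Both series are geometric, so $\Sigma\le4A/(1-2^{-1/2})\le14A$. Finally $\ln(1+V\sqrt m)=\ln(1+A^{3/2})\le\frac32A$, so \eqref{eq:cost} is $O(A)$. The claim for annealing follows from Lemma \ref{lem:length}.
\end{proof}

\subsection{Sample complexity of tuning the schedule}

We now turn $Q$ into coins. The next lemma is the Poisson functional representation \cite{LE18,LA21}. We include its short proof for finite sets.

\begin{lemma}\label{lem:coins}
Let $Q$ be a fully supported distribution on a finite set. There is a random variable $\omega$ that determines a list $Z_1,Z_2,\dots$ of elements of the set, and an index $K_P$ for every fully supported $P$, such that $Z_{K_P}\sim P$ and $\E K_P\le1+\rho(P\|Q)$.
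\end{lemma}

\begin{proof}
Let $\omega$ be a Poisson process of rate one whose $j$-th arrival carries an independent mark $Z_j\sim Q$. The arrivals marked $\theta$ form a Poisson process of rate $Q(\theta)$, independently over $\theta$. Let $X_\theta$ be the first of these arrival times, and put $f=P/Q$. Let $\theta^*$ minimize $X_\theta/f(\theta)$, and let $K_P$ be the index of the arrival at time $X_{\theta^*}$.

The variables $X_\theta/f(\theta)$ are independent exponentials with rates $P(\theta)$. Hence $Z_{K_P}=\theta^*$ has law $P$, and the minimum value is $\mathrm{Exp}(1)$ and independent of $\theta^*$. It follows that $\E X_{\theta^*}=\E f(\theta^*)=\rho(P\|Q)$.

Now condition on $\theta^*=\theta$ and $X_\theta=x$. For each other mark $\theta'$, this says only that there is no arrival marked $\theta'$ before time $xf(\theta')/f(\theta)$. Later arrivals still form a Poisson process of rate $Q(\theta')$. The conditional expected number of arrivals before time $x$ is therefore at most $x$. Thus $\E K_P\le1+\E X_{\theta^*}$.
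\end{proof}

\noindent Apply the lemma to the distribution $Q$ of Theorem \ref{thm:radius}, and write $K_\bt$ for $K_{P_\bt}$. By \eqref{eq:mix}, for every instance $I$ and every $\bt\in\cS_k$,
\begin{equation}\label{eq:pieces}
\score(I,\bt)=\E_\omega\,u(I,Z_{K_\bt}),\qquad \E_\omega K_\bt\le2e^H .
\end{equation}
Once $\omega$ is fixed, the dual function $\bt\mapsto u(I,Z_{K_\bt})$ is constant on each set $\{\bt:K_\bt=j\}$, which we call piece $j$. The pieces do not depend on $I$, so adding instances does not refine the partition. There may be many pieces in total, but any given schedule is likely to lie in one of the first $O(e^H)$. A weighted union bound over the pieces gives our main result.

\begin{theorem}\label{thm:upper}
Let $H=O(\Gamma)$ be as in Theorem \ref{thm:radius}, and let $\cD$ be any distribution over instances. With probability at least $1-\delta$ over $S\sim\cD^N$,
\[
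\sup_{\bt\in\cS_k}|\score(S,\bt)-\score(\cD,\bt)|\le\sqrt{\frac{2H+\ln(24/\delta)}N}.
\]
Consequently, ERM is $\epsilon$-optimal with probability at least $1-\delta$ given $O((\Gamma+\ln\frac1\delta)/\epsilon^2)$ instances.
\end{theorem}

\begin{proof}
For a threshold vector $\theta$, let $b_S(\theta)=\frac1N\sum_{I\in S}u(I,\theta)-\E_{I\sim\cD}u(I,\theta)$. Hoeffding's inequality gives $\Pr[e^{Nb_S(\theta)^2}>y]\le2y^{-2}$ for $y\ge1$, and so $\E_Se^{Nb_S(\theta)^2}\le3$. Draw $\omega$ independently of $S$ and define
\[
Y(S,\omega)=\sum_{j\ge1}\frac{e^{Nb_S(Z_j)^2}}{j(j+1)} .
\]
Then $\E_S\E_\omega Y\le3$. By Markov's inequality, $\E_\omega Y\le3/\delta$ with probability at least $1-\delta$ over $S$. Fix such an $S$, and take any $\bt\in\cS_k$. Keeping only the term $j=K_\bt$ of $Y$ shows that
\[
Nb_S(Z_{K_\bt})^2\le\ln2+2\ln K_\bt+\ln Y .
\]
By \eqref{eq:pieces}, $\score(S,\bt)-\score(\cD,\bt)=\E_\omega b_S(Z_{K_\bt})$. Averaging over $\omega$ and applying Jensen's inequality on both sides,
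\[
N\big(\score(S,\bt)-\score(\cD,\bt)\big)^2\le\ln2+2\ln(2e^H)+\ln\frac3\delta=2H+\ln\frac{24}\delta .
\]
The statement about ERM follows from \eqref{eq:uc}.
\end{proof}

\noindent The proof used only that $u$ takes values in $[0,1]$. The theorem therefore also holds for any other $[0,1]$-valued function of the trajectory, such as the normalized best energy seen, and for any proposal rule that does not depend on the schedule.

\subsection{Implementing ERM with one run per piece}

Scores on a large search graph have to be estimated by simulation. Since one run serves all schedules in a piece, we can use far fewer runs than there are candidate schedules.

Let $\cN\subset\cS_k$ be the following finite set. Divide $[0,L]$ into $\lceil8mL/\epsilon\rceil$ equal intervals, and group schedules by the intervals that contain $s(t_1),\dots,s(t_m)$. Put one schedule from each group in $\cN$. Algorithm \ref{alg:erm} selects a member of this set.

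\begin{algorithm}[t]
\caption{ERM with one run per piece, on sample $S$}\label{alg:erm}
\begin{algorithmic}[1]
\STATE Let $M=\lceil16e^H/\epsilon\rceil$ and $n=\lceil32\epsilon^{-2}\ln(2|\cN|/\delta)\rceil$.
\FOR{$a=1,\dots,n$}
\STATE Draw fresh coins $\omega_a$ and a uniformly random instance $I_a$ from $S$.
\STATE For each $j\le M$, run the walk on $I_a$ with thresholds $Z_j(\omega_a)$, and let $y_{a,j}$ indicate success.
\ENDFOR
\STATE \textbf{return} $\bt\in\cN$ maximizing $\frac1n\sum_ay_{a,K_\bt(\omega_a)}$, where $y_{a,j}=0$ for $j>M$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sim}
Let $\epsilon,\delta\le\frac12$. Algorithm \ref{alg:erm} makes $e^{O(\Gamma)}\epsilon^{-3}\ln\frac1{\epsilon\delta}$ runs of $m$ steps each. With probability at least $1-\delta$, it maximizes $\score(S,\cdot)$ over $\cS_k$ to within $\epsilon/2$.
\end{theorem}

\begin{proof}
By Cauchy--Schwarz, the total variation distance between $p_t$ and $p_{t'}$ is at most $\|r(t)-r(t')\|_2\le|s(t)-s(t')|$. So by \eqref{eq:mix}, restricting to $\cN$ loses at most $\epsilon/8$.

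For fixed $\bt$, the variables $y_{a,K_\bt(\omega_a)}$ are i.i.d. By \eqref{eq:pieces} and Markov's inequality, their mean lies between $\score(S,\bt)-\epsilon/8$ and $\score(S,\bt)$. By Hoeffding's inequality, with probability at least $1-\delta$ their average is within $\epsilon/8$ of this mean for all $\bt\in\cN$. The total loss is at most $\epsilon/8+\epsilon/8+2\epsilon/8$.

There are $nM$ runs, and $\ln|\cN|\le m\ln\lceil8mL/\epsilon\rceil$. Both $m$ and $L$ are at most polynomial in $\Gamma$, which gives the stated count.
\end{proof}

\noindent This bounds the number of runs on the instances. It does not bound the time taken by the final maximization.

\section{Matching lower bounds}

We now show that the dependence on $\Gamma$ cannot be improved.

\subsection{The number of instances}

Call two instances $I^+,I^-$ {\it complementary} if they differ only in their acceptable sets and these sets are complements. Their scores then sum to one. Say that $d$ complementary pairs $(I_j^+,I_j^-)$ are {\it shattered} if for every $\sigma\in\{+,-\}^d$ there is $\bt^\sigma\in\cS_k$ with $\score(I_j^{\sigma_j},\bt^\sigma)\ge0.99$ for all $j$. The next lemma is a standard application of Assouad's method, proved in Appendix \ref{app}.

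\begin{lemma}\label{lem:assouad}
Suppose that $d\ge1$ complementary pairs are shattered.
\begin{enumerate}
\item[(a)] For each $\eta\in(0,\frac12]$ there are distributions $\cD_\sigma$ on these instances such that every learner with at most $d/(6\eta^2)$ samples has expected gap at least $0.24\eta$, on average over a uniform $\sigma\in\{+,-\}^d$.
\item[(b)] For $\epsilon\le\frac1{20}$ and $\delta\le\frac1{10}$, the sample complexity is $\Omega((d+\ln\frac1\delta)/\epsilon^2)$.
\end{enumerate}
\end{lemma}

\noindent We will store one bit in each of $d$ blocks of time, as a choice between two nearby temperatures. A block of $m/d$ steps can detect a change of order $\sqrt{d/m}$ in log-temperature. The $d$ changes must fit into a total range of $k\ln B$, which allows $d$ to be of order $\Gamma$.

\begin{theorem}\label{thm:lower}
For $\epsilon\le\frac1{20}$ and $\delta\le\frac1{10}$, the sample complexity of learning $\cS_k$ is
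$\Omega((\min\{m,\Gamma\}+\ln\frac1\delta)/\epsilon^2)$, even on graphs with $O(m^2)$ nodes.
\end{theorem}

\begin{proof}
Let $d=\lfloor10^{-6}\min\{m,\Gamma\}\rfloor$. By Lemma \ref{lem:assouad}, it suffices to shatter $\max\{d,1\}$ pairs. We will do so with scores of at least $0.999$.

One pair is easy. Take a start node of energy $1$ whose only out-neighbor has energy $2$ and only a self-loop. A very hot constant schedule ends at the second node with probability at least $0.999$, and a very cold one ends at the first. So assume $d\ge1$.

{\it The schedules.} Set
\[
n=\lfloor m/(4d)\rfloor,\qquad g=100/\sqrt n,\qquad h=\lfloor(\ln B)/g\rfloor .
\]
Then $n\ge250000$ and $n\ge m/(8d)$. Hence $g\le\frac15$ and $h\ge(\ln B)/(2g)$. Moreover,
\begin{equation}\label{eq:small}
d/\sqrt n\le\sqrt8\,d^{3/2}/\sqrt m\le3\cdot10^{-9}\,k\ln B .
\end{equation}
This gives $2dg\le k\ln B$, and so $d\le kh$.

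For $j\in[d]$, let block $j$ consist of steps $4n(j-1)+1,\dots,4nj$. Let $c_j\in[h]$ be congruent to $j$ modulo $h$, and put
\[
\tau_j^+=Be^{-(c_j-1)g},\qquad\tau_j^-=Be^{-c_jg}\in[1,B),\qquad\Delta_j=\lfloor\tau_j^-\rfloor\in[B-1].
\]
The schedule $\bt^\sigma$ equals $\tau_j^{\sigma_j}$ on block $j$, and stays constant after block $d$. It can increase only when $c_j$ returns from $h$ to $1$. It therefore has at most $\lceil d/h\rceil\le k$ stretches.

{\it The testers.} Tester $j$ performs $n$ trials and counts the successes. It has a node $(a,b)$ of energy $1$ for all $0\le b\le a\le n$, and is entered at $(0,0)$. For $a<n$, the node $(a,b)$ has two out-neighbors. One is $(a+1,b)$. The other is a node of energy $1+\Delta_j$ whose only out-neighbor is $(a+1,b+1)$. A trial takes the walk from level $a$ to level $a+1$, and is a success if it uses the second route.

Consider a constant temperature $\tau\in[\tau_j^-,\tau_j^+]$. Let $v=\Delta_j/\tau$, which lies in $[e^{-g}/2,1]\subset[0.4,1]$. At each step at $(a,b)$, the walk takes the first route with probability $\frac12$ and the second with probability $\frac12e^{-v}$. So trials are i.i.d.\ and succeed with probability $\pi=1/(1+e^v)$. A trial lasts a geometric number of steps with parameter $\frac12(1+e^{-v})\ge\frac12$, plus one step if it succeeds, and these two terms are independent. Its duration thus has mean $2-\pi$ and variance at most $2+\frac14$.

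The derivative of $\pi$ with respect to $\ln\tau$ is $ve^v/(1+e^v)^2\in[\frac1{25},\frac14]$. The success probabilities $\pi_j^\pm$ at temperatures $\tau_j^\pm$ therefore satisfy
\begin{equation}\label{eq:sep}
4/\sqrt n\le\pi_j^+-\pi_j^-\le25/\sqrt n .
\end{equation}
Give the end node $(n,b)$ the {\it verdict} $+$ if $b/n\ge(\pi_j^++\pi_j^-)/2$, and $-$ otherwise. At constant temperature $\tau_j^{\sigma_j}$, the verdict differs from $\sigma_j$ with probability at most $e^{-8}$, by Hoeffding's inequality. The tester takes more than $4n$ steps with probability at most $1/n$, by Chebyshev's inequality.

{\it The instances.} The graph of $I_j^\pm$ is a directed path of $4n(j-1)$ edges at energy $1$, leading into tester $j$. Each end node has only a self-loop. In $I_j^+$ the acceptable nodes are the end nodes with verdict $+$, and in $I_j^-$ they are all the other nodes.

Under $\bt^\sigma$, the walk enters the tester at the start of block $j$. Couple it with a walk at constant temperature $\tau_j^{\sigma_j}$. The two reach the same end node whenever the latter finishes within $4n$ steps. Hence $\score(I_j^{\sigma_j},\bt^\sigma)\ge1-e^{-8}-1/n\ge0.999$.
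\end{proof}

\noindent The condition $\Gamma\le m$ is equivalent to $k\ln B\le m$. Combining Theorems \ref{thm:upper} and \ref{thm:lower} with Proposition \ref{prop:usual} gives the following characterization.

\begin{corollary}
Let $\epsilon\le\frac1{20}$ and $\delta\le\frac1{10}$. If $k\ln B\le m$, the sample complexity of learning $\cS_k$ is
\[
\Theta\left(\frac{m^{1/3}(k\ln B)^{2/3}+\ln(1/\delta)}{\epsilon^2}\right).
\]
Otherwise it lies between $\Omega((m+\ln\frac1\delta)/\epsilon^2)$ and $O((m\ln2m+\ln\frac1\delta)/\epsilon^2)$.
\end{corollary}

\begin{remark}
The lower bound also holds on undirected trees, of exponential size. Unfold the graph from the start node to depth $m$, giving each copy of a node $1000m$ children for each of its out-neighbors. Copies inherit energy and acceptability. After directions are dropped, the probability that the walk ever proposes a parent is at most $0.001$. The pairs remain complementary and shattered.
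\end{remark}

\subsection{The number of simulations}

The same testers show that the exponent of $m$ in Theorem \ref{thm:sim} is optimal. We give the learner the graph and the energies for free, and charge only for queries asking whether a node is acceptable. A simulated run makes one such query.

\begin{theorem}\label{thm:simlower}
Let $B\ge2$ and $k\ge1$, and let $m$ be sufficiently large. A learner that outputs a $0.4$-optimal schedule with probability at least $\frac12$ must make $\exp(\Omega(m^{1/3}))$ queries in the worst case, even if $\cD$ is supported on a single instance.
\end{theorem}

\begin{proof}
Take the parameters from the proof of Theorem \ref{thm:lower} for $B=2$ and $k=1$, so that $d=\Theta(m^{1/3})$. These instances and schedules are also valid for larger $B$ and $k$. Let $\mu_j=\lfloor n(2-\pi_j^-)\rfloor\le2n$.

The graph begins with a path of $n$ edges and then passes through testers $1,\dots,d$ in order. A path of $4n-\mu_j$ edges leads from each end node of tester $j$ to tester $j+1$. All these paths have energy $1$. Nodes are duplicated so that each records all verdicts obtained so far, and the end nodes of tester $d$ have only self-loops. In the instance $I_\sigma$, a node is acceptable if it is an end node of tester $d$ and its verdicts agree with $\sigma$ in at least $3d/4$ places.

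We claim that $\score(I_\sigma,\bt^\sigma)\ge0.99$. Consider an idealized walk in which tester $j$ always runs at temperature $\tau_j^{\sigma_j}$, and let $X_j$ be its duration. By the variance bound and \eqref{eq:sep},
\[
\E|X_j-\mu_j|\le1.5\sqrt n+25\sqrt n+1\le28\sqrt n .
\]
By \eqref{eq:small} and Markov's inequality, $\sum_j|X_j-\mu_j|\le n$ with probability at least $1-10^{-7}$. Tester $j$ is entered after $n+4n(j-1)+\sum_{i<j}(X_i-\mu_i)$ steps. So on this event every tester runs inside its own block, and the real walk under $\bt^\sigma$ can be coupled to agree with the idealized one. In the idealized walk, more than $d/4$ verdicts are wrong with probability at most $4e^{-8}$. The claim follows.

Now draw $\sigma$ uniformly, and suppose the learner makes at most $q$ queries. Run annealing with its output and query the final node. This finds an acceptable node with probability at least $\frac12\cdot0.59>\frac14$, using $q+1$ queries. On the other hand, each fixed node is acceptable with probability at most $e^{-d/8}$, by Hoeffding's inequality. The sequence of queries made when all answers are negative does not depend on $\sigma$. Hence $(q+1)e^{-d/8}\ge\frac14$.
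\end{proof}

\section{Extension to online learning}

Suppose that instances $I_1,\dots,I_T$ are fixed in advance by an adversary. In round $a$ the learner picks a possibly random schedule $\bt_a\in\cS_k$ and then sees $I_a$. Its regret is $\sup_{\bt\in\cS_k}\sum_a\score(I_a,\bt)-\sum_a\score(I_a,\bt_a)$. The distribution $Q$ provides a regularizer for this problem.

\begin{theorem}\label{thm:online}
There is an online learner with expected regret $O(\sqrt{\Gamma T})$ on every sequence. If $k\ln B\le m$ and $T\ge\Gamma$, every learner has expected regret $\Omega(\sqrt{\Gamma T})$ on some sequence.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the closed convex hull of $\{P_\bt:\bt\in\cS_k\}$ and let $\psi=\KL(\cdot\|Q)$. This function is continuous, and $1$-strongly convex in $\ell_1$ by Pinsker's inequality. It is at most $H$ at each $P_\bt$ by Theorem \ref{thm:radius}, and hence on all of $\mathcal C$. Apply Theorem \ref{thm:ftrl} to the gain vectors $u(I_a,\cdot)$. Each point played is within $1/T$ in $\ell_1$ of a finite mixture of distributions $P_\bt$, and we draw $\bt_a$ according to the mixture weights. By \eqref{eq:mix}, the expected regret is at most $2\sqrt{HT}+1$.

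For the lower bound, the proof of Theorem \ref{thm:lower} gives $d'=\max\{\lfloor10^{-6}\Gamma\rfloor,1\}\le T$ shattered pairs. Use Lemma \ref{lem:assouad}(a) with $\eta=\sqrt{d'/(6T)}$, and draw the instances i.i.d.\ from $\cD_\sigma$ for a uniform $\sigma$. Each $\bt_a$ is computed from fewer than $T$ samples, so the expected regret is at least $0.24\eta T=\Omega(\sqrt{\Gamma T})$.
\end{proof}

\section{Extension to other randomized algorithms}\label{sec:other}

The upper bounds of Theorems \ref{thm:upper} and \ref{thm:online} use only the identity \eqref{eq:mix} and Theorem \ref{thm:radius}. Their proofs therefore give the following more general statement.

\begin{corollary}
Suppose an algorithm uses each parameter $t_i$, $i\in[m]$, only to make an independent draw from $p_{t_i}$, where $(p_t)$ is a smooth family of length $L$ that does not depend on the instance. For any performance measure in $[0,1]$, the upper bounds of Theorems \ref{thm:upper} and \ref{thm:online} hold with $\Gamma$ replaced by $m^{1/3}(k\max\{L,1\})^{2/3}$.
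\end{corollary}

\begin{example}
Noisy local search and $\varepsilon$-greedy exploration take a random action at step $i$ with probability $t_i$. Here $r(t)=(\sqrt t,\sqrt{1-t})$ traces a quarter circle, so $L=\pi/2$. A decreasing schedule can be learned from $O((m^{1/3}+\ln\frac1\delta)/\epsilon^2)$ instances, whatever the number of states and actions.
\end{example}

\begin{example}
Making $n$ independent draws per step multiplies $L$ by $\sqrt n$, because $4\|r'(t)\|_2^2$ is the Fisher information, which is additive. So for a decreasing mutation rate applied to one $n$-bit string per step, we may replace $\Gamma$ by $O((mn)^{1/3})$. For $n$ annealing chains that share a cooling schedule, we may replace it by $O((mn)^{1/3}\ln^{2/3}B)$.
\end{example}

\section{Conclusion}

We determined the sample complexity of learning a cooling schedule up to an absolute constant, for all energy ranges up to $e^m$. The exponent of $m$ is $1/3$, and the same exponent governs online regret and the logarithm of the number of simulations. The main step was to choose the coins of the algorithm before fixing them, so that the dual functions of all instances share a small number of likely pieces.

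Several questions remain. When $k\ln B>m$, a factor of at most $O(\log 2m)$ separates our bounds. Algorithm \ref{alg:erm} makes $\exp(\tilde O(m^{1/3}))$ runs, but we do not know whether its total running time can be made as small. It would also be interesting to treat adaptive schedules, in which the temperature depends on the progress of the search.

\appendix

\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:length}]
Length is unchanged by the monotone substitution $y=1-e^{-1/t}\in(0,1)$. In this parameter, $p(a)=(1-y)^ay$ for $a\le B-2$, and $p(B-1)=(1-y)^{B-1}$. We have $\|dr/dy\|_2^2=\Phi(y)/4$, where $\Phi(y)=\E_{\theta\sim p}[(\partial_y\ln p(\theta))^2]$. Write
\[
\partial_y\ln p(\theta)=\sum_{a=0}^{B-2}X_a,\qquad X_a=\frac{\mathbf 1[\theta=a]}y-\frac{\mathbf 1[\theta>a]}{1-y}.
\]
The variable $X_a$ vanishes unless $\theta\ge a$. Given $\theta\ge a$, it has mean zero and variance $1/(y(1-y))$, while $X_0,\dots,X_{a-1}$ are constant. So the $X_a$ are orthogonal, and
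\[
\Phi(y)=\frac{\sum_{a=0}^{B-2}(1-y)^a}{y(1-y)}\le\frac{\min\{B,1/y\}}{y(1-y)} .
\]
It follows that
\[
2L\le\int_0^{1/B}\sqrt{\frac{2B}y}\,dy+\int_{1/B}^{1/2}\frac{\sqrt2}y\,dy+\int_{1/2}^1\frac{2\,dy}{\sqrt{1-y}}=4\sqrt2+\sqrt2\ln\frac B2 ,
\]
which is at most $10\ln B$ for $B\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:assouad}]
(a) Identify the signs with $\pm1$. Let $\cD_\sigma$ give probability $(1\pm\eta\sigma_j)/(2d)$ to $I_j^\pm$. With $a_j(\bt)=\score(I_j^+,\bt)-\score(I_j^-,\bt)\in[-1,1]$, complementarity gives
\[
\score(\cD_\sigma,\bt)=\frac12+\frac\eta{2d}\sum_{j=1}^d\sigma_ja_j(\bt).
\]
Since the pairs are shattered, the optimal score is at least $\frac12+0.49\eta$. If $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
\KL(\cD_\sigma\|\cD_{\sigma'})=\frac\eta d\ln\frac{1+\eta}{1-\eta}\le\frac{3\eta^2}d .
\]
For $N\le d/(6\eta^2)$, Pinsker's inequality shows that the two laws of the sample are within $\frac12$ in total variation. Hence $\E[\sigma_ja_j(\hat\bt)]\le\frac12$ for each $j$ when $\sigma$ is uniform. The learner's expected score is then at most $\frac12+0.25\eta$.

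(b) Take $\eta=10\epsilon$. The gap never exceeds $\eta$, so a successful learner has expected gap at most $\epsilon+\delta\eta\le0.2\eta$. By (a), it needs $N>d/(600\epsilon^2)$.

For the dependence on $\delta$, use the same distributions built from the first pair alone. An $\epsilon$-optimal schedule satisfies $\sigma_1a_1(\hat\bt)\ge0.98-2\epsilon/\eta>0$. So the sign of $a_1(\hat\bt)$ is a test for $\sigma_1$ with both error probabilities at most $\delta$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-3N\eta^2}$, that is, $N\ge\ln\frac1{4\delta}/(300\epsilon^2)$. The two bounds together prove the claim.
\end{proof}

\end{document}
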